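\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{\underline{Theorem}}[section]
\newtheorem{cor}{\underline{Corollary}}[section]
\newtheorem{prop}{\underline{Proposition}}[section]
\newtheorem{lem}{\underline{Lemma}}[section]
\newenvironment{pf}{\par\noindent Proof\par\noindent}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{Invariant measure and waiting time for the continuum time Minority Game with order $N\log N$ information states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the continuum time Minority Game has an invariant probability measure, for $N$ agents with two random strategies each, a fixed finite learning rate, state dependent noise and $P$ information states, $N\le P\le N^3$. With high probability there is none if $P/N$ is fixed. One appears at $P/N=2\log N-\log\log N+O(1)$, with a Gumbel law in this window. For $P$ from the window up to any fixed multiple of $N\log N$, and given that the invariant measure exists, we estimate the total variation waiting time from every initial condition of polynomial size. It is at most $N^{o(1)}$ for bounded initial scores chosen independently of the strategies. For the worst bounded initial scores there is a cutoff at an explicit time of size $N^{1/2+o(1)}$. Inside the window the worst case distance, averaged over the strategies, has a scaling limit that decays like the inverse of time.
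\end{abstract}

\section{Introduction}
In the Minority Game (MG) \cite{CZ}, $N$ agents repeatedly take one of two actions and are rewarded for being on the less crowded side. We study the continuum time version with two strategies per agent. We ask how many information states are needed for the scores of all the agents to have an invariant measure, and how long one must then wait for it.

The notation follows \cite{MC,O}. At each round an information state $\mu$ is drawn uniformly from $\{1,\dots,P\}$. A bar denotes the average over $\mu$, and $\alpha=P/N$. The strategies $a^\mu_{\pm,i}$ are independent uniform signs, drawn once, and we call their collection the \emph{table}. Put
$$
\xi_i^\mu=\frac{a^\mu_{+,i}-a^\mu_{-,i}}2,\qquad \Theta^\mu=\sum_{i=1}^N\frac{a^\mu_{+,i}+a^\mu_{-,i}}2,\qquad h_i=\overline{\xi_i\Theta},\qquad J_{ij}=\overline{\xi_i\xi_j}.
$$
Fix a learning rate $\Gamma\in(0,\infty)$. Agent $i$ uses strategy $\pm$ with probability $(1\pm\tanh y_i)/2$, where $y_i$ is $\Gamma/2$ times the difference of its two scores. Given $y$, the mean square of the total action is $\sigma^2(y)=\Sigma(\tanh y)$, with
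\begin{equation}\label{Sigma}
\Sigma(m)=\overline{\Theta^2}+\tr J+2\langle h,m\rangle+\sum_{i\ne j}J_{ij}m_im_j .
\end{equation}
The continuum time MG is the diffusion
\begin{equation}\label{sde}
dy=-(h+J\tanh y)\,dt+\rho(y)J^{1/2}dW,\qquad \rho(y)^2=\frac{\Gamma\sigma^2(y)}{P},
\end{equation}
where $W$ is a Wiener process in $\R^N$. One unit of time corresponds to $P/\Gamma$ rounds. An invariant measure always means a probability measure.

Marsili and Challet \cite{MC} derived this equation, treating $\sigma^2$ as a constant. For fixed $\alpha>\alpha_c\approx0.3374$ their analysis predicts that a positive fraction of the agents is frozen, with diverging scores, and that the others follow a product law. Ortisi \cite{O} lets $\sigma^2$ depend on $y$ and, using a theorem of Veretennikov \cite{Ve}, states that in the same range the whole vector $y$ has an invariant measure. He also states that it is reached in time $O(|y(0)|^2)$ from sufficiently asymmetric initial conditions. Theorem \ref{threshold} shows that this existence statement fails for every fixed $\alpha\ge1$. The argument in \cite{O} uses $h_i\to0$, whereas $h_i$ is asymptotically Gaussian with variance $1/(4\alpha)$. However, its approximations $h\approx0$ and $J\approx\frac12\I$ improve as $\alpha$ grows, and this leads us to let $\alpha$ depend on $N$.

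When $J$ is invertible, write
$$
G=J^{-1},\qquad m^*=-Gh,\qquad \delta=1-\max_i|m_i^*| .
$$
An invariant measure exists exactly when $\delta>0$. For $N\le P\le N^3$ we show that this event has the threshold
$$
\alpha_N=2\log N-\log(\pi\log N)+1 :
$$
if $\alpha-\alpha_N\to2\beta$, its probability tends to $\exp(-e^{-\beta})$.

Our main result, Theorem \ref{waiting}, assumes that $\delta>0$ and that, for a constant $K$,
\begin{equation}\label{H}
\alpha_N-K\le\alpha\le K\log N .
\end{equation}
It says that, with high probability and simultaneously for all initial conditions $x$ of polynomial size, the total variation waiting time equals
\begin{equation}\label{tstar}
t_*(x)=\max_i\frac{|(Gx)_i|}{1-m_i^*\sgn(Gx)_i}
\end{equation}
up to an error $N^{-1/6+o(1)}(|x|+\sqrt N)$, and is at most $N^{o(1)}(1+t_*(x))$. Thus it scales linearly with the initial asymmetry. From $x=0$ it is at most $N^{o(1)}$. From the worst point of the cube $[-R,R]^N$ it is
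$$
(1+o(1))\,\frac R\delta\sqrt{\frac{8N}{\pi\alpha}},
$$
whatever the learning rate and the required precision. A polynomial rate appears in the critical window after averaging over the table (Corollary \ref{poly}).

The order $2\log N$ can be guessed by extrapolating the nonrigorous formula for the frozen fraction \cite{HC} down to $1/N$. The closest rigorous thresholds we know concern other models, with Gaussian entries: positivity of Lotka--Volterra equilibria, by Bizeul and Najim \cite{BN}, and a Gumbel law for box constrained least squares, by Hu and Lu \cite{HL}. Neither treats a diffusion or its waiting time. We use the product law of \cite{MC} as a comparison measure. The lower bound by $t_*$ is a stochastic counterpart of the dual norm bound on extinction times of gradient flows \cite{BBCN}. Most of the work lies in the upper bounds.

Section \ref{prelim} studies the random table. Section \ref{conv} proves the threshold, locates the range in which Veretennikov's drift condition holds, and computes the waiting time. Section \ref{concl} discusses the results, and the Appendix states the theorems we quote.

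\section{Preliminaries}\label{prelim}
Throughout, $N\le P\le N^3$ and $N\to\infty$. The abbreviation w.h.p.\ means with probability tending to one. ``W.h.p.\ on $\{\delta>0\}$'' means that the probability that $\delta>0$ and the statement fails tends to zero. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the usual vector norms and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may depend on the fixed parameters but not on $N$.

We regard $\xi$ as a $P\times N$ matrix with columns $\xi_i$. Its entries are independent and symmetric, with variance $1/2$. Given $\xi$, the $\Theta^\mu$ are independent, and $\Theta^\mu$ is a sum of $n_\mu=\#\{i:\xi_i^\mu=0\}$ independent signs. W.h.p.\ $n_\mu=N/2+O(\sqrt{N\log N})$ for all $\mu$.

\begin{lem}\label{matrix}
W.h.p.\ $J$ is invertible, $\|J-\frac12\I\|\le C\alpha^{-1/2}$ and, uniformly in $i$,
$$
J_{ii}=\tfrac12+o(1),\qquad |h_i|\le C\sqrt{\frac{\log N}{\alpha}},\qquad \sum_{j\ne i}|J_{ij}|=(1+o(1))\frac N{\sqrt{2\pi P}} .
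$$
If $\liminf\alpha>1$, then w.h.p., uniformly in $i,j$,
$$
G_{ij}=\frac{2\alpha}{\alpha-1}1_{i=j}+O\big(\sqrt{\log N/P}\big).
$$
\end{lem}
\begin{pf}
The first two claims follow from Theorem \ref{Amatrix}. The estimates for $J_{ii}$ and $h_i$ follow from Hoeffding's inequality, since given $\xi$ the variable $Ph_i$ is a sum of at most $NP$ signs. Given $\xi_i$, the variables $\sqrt PJ_{ij}$, $j\ne i$, are independent, uniformly subgaussian and asymptotically normal with variance $1/4$. Their mean absolute value tends to $1/\sqrt{2\pi}$, and subgaussian concentration gives the row sums.

For $i\ne j$ let $\Pi$ project onto the orthogonal complement of the other $N-2$ columns. The $\{i,j\}$ block of $G$ is the inverse of the Schur complement $(P^{-1}\langle\xi_a,\Pi\xi_b\rangle)_{a,b\in\{i,j\}}$. By Theorem \ref{AHW}, conditionally on $\Pi$, this matrix equals $\frac{\tr\Pi}{2P}\I+O(\sqrt{\log N/P})$ except with probability $N^{-3}$. When $J$ is invertible, $\tr\Pi=P-N+2$. A union bound concludes the proof.
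\end{pf}

\begin{lem}\label{gauss}
Let $\liminf\alpha>1$. On an enlarged probability space there is a vector $\hat m$, centered Gaussian given $\xi$, such that w.h.p.
$$
(\alpha-1)\operatorname{Cov}(\hat m_i,\hat m_j\mid\xi)=1_{i=j}+O\big(\sqrt{\log N/N}\big),\qquad |m^*-\hat m|_\infty\le\frac{\log^2N}{\sqrt P}.
$$
Moreover, for every real $\beta$,
\begin{equation}\label{gumbel}
\pr\big\{(\alpha-1)|m^*|_\infty^2<\alpha_N-1+2\beta\big\}\to\exp(-e^{-\beta}).
\end{equation}
\end{lem}
\begin{pf}
Condition on a matrix $\xi$ satisfying the preceding estimates for $G$ and $n_\mu$. We have $m^*=-L\Theta$, where $L=G\xi^{\mathsf T}/P$ and $LL^{\mathsf T}=G/P$. By Theorem \ref{Atus}, $\Theta^\mu=\sqrt{n_\mu}\,g^\mu+r^\mu$, where the $g^\mu$ are independent standard Gaussians, the $r^\mu$ are independent and symmetric, and w.h.p.\ $|r|_\infty\le C\log N$. Set $\hat m=-L\diag(\sqrt{n_\mu})g$. Its covariance is
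$$
\frac N{2P}G+L\diag(n_\mu-N/2)L^{\mathsf T},
$$
and the second term has entries $O(\sqrt{N\log N}/P)$. This gives the first claim. Hoeffding's inequality, conditionally on the $|r^\mu|$, gives $|Lr|_\infty\le C(\log N)^{3/2}/\sqrt P$ w.h.p., which is the second.

Let $u^2=\alpha_N-1+2\beta+o(1)$, $u>0$. A standard Gaussian exceeds $u$ in absolute value with probability $(1+o(1))e^{-\beta}/N$. For fixed $n$, any $n$ coordinates of $\sqrt{\alpha-1}\,\hat m$ have a joint density that is uniformly $1+o(1)$ times the standard one on $[-\log N,\log N]^n$. The complement of this cube has probability $o(N^{-n})$. Hence the $n$-th factorial moment of the number of coordinates outside $(-u,u)$ tends to $e^{-n\beta}$, and this number is asymptotically Poisson. Replacing $\hat m$ by $m^*$ shifts $u$ by at most $\log^2N/\sqrt N$, which changes $u^2$ by $o(1)$.
\end{pf}

For the rest of this section assume (\ref{H}) and fix $\eta\in(0,1/20)$. Divide the agents into slow ones and a bulk:
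$$
\cS=\{i:|m_i^*|>1-\eta\},\qquad \cB=\{1,\dots,N\}\setminus\cS .
$$

\begin{lem}\label{regular}
W.h.p.\ on $\{\delta>0\}$:
\begin{itemize}
\item[i)] $\delta\ge\log^{-2}N$ and $|\cS|\le N^{2\eta}$;
\item[ii)] $\|J\|\le1$, $\|G\|\le3$, and $|G_{ij}|\le CN^{-1/2}$ for $i\ne j$;
\item[iii)] $N/3\le\Sigma\le2N$ and $|\nabla\Sigma|\le\sqrt N$ on $[-1,1]^N$;
\item[iv)] $\sum_j|G_{ij}|=(1+o(1))\sqrt{8N/(\pi\alpha)}$, uniformly in $i$.
\end{itemize}
\end{lem}
\begin{pf}
i) If $0<\delta<\log^{-2}N$, then $(\alpha-1)|m^*|^2_\infty$ lies in a deterministic interval of length $o(1)$. By (\ref{gumbel}) this has vanishing probability. The expected number of $i$ with $|\hat m_i|>1-\eta-o(1)$ is at most $N^{1-(1-\eta)^2+o(1)}=o(N^{2\eta})$, and Markov's inequality applies.

ii) This follows from Lemma \ref{matrix}.

iii) We have $\E|h|^2\le N/(4\alpha)$, so $|h|=o(\sqrt N)$ w.h.p. By Chebyshev's inequality $\overline{\Theta^2}\le N$ w.h.p. Also $\tr J=(\frac12+o(1))N$ and $\|J-\diag J\|=o(1)$. Now use (\ref{Sigma}).

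iv) With $E=J-\frac12\I$ we have $G=2\I-4E+4GE^2$. Each row of $GE^2$ has $\ell^1$ norm at most $C\sqrt N/\alpha=o(\sqrt{N/\alpha})$. The claim follows from the row sums in Lemma \ref{matrix}.
\end{pf}

Let $m_i^\circ$ be the point of $[-1+\eta,1-\eta]$ nearest to $m_i^*$. Let $k$ be an integer nearest to $\Sigma(m^\circ)$, and put $\rho_0^2=\Gamma k/P$. Define the product probability measure
$$
\nu_0(dy)\propto\exp\Big(-\frac2{\rho_0^2}\sum_i(\log\cosh y_i-m_i^\circ y_i)\Big)dy .
$$

\begin{lem}\label{product}
For every $a>0$ there is a constant $K_0$ such that, w.h.p.\ on $\{\delta>0\}$, the set where
$$
|y|_\infty\le K_0,\qquad |Gy|_\infty\le\log^3N,\qquad |\Sigma(\tanh y)-k|\le\sqrt N\log^3N
$$
has $\nu_0$-measure at least $1-N^{-a}$.
\end{lem}
\begin{pf}
Let $Y$ have law $\nu_0$. A change of variables shows that $(1+\tanh Y_i)/2$ has the Beta law with parameters $p_\pm=(1\pm m_i^\circ)/\rho_0^2\ge c\log N$. So $\E\tanh Y_i=m_i^\circ$, and $Y_i$ is distributed as $\frac12\log(X_+/X_-)$, where $X_\pm$ are independent Gamma variables of shapes $p_\pm$. The Chernoff bound
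$$
\pr\{|\log(X_\pm/p_\pm)|>1+u\}\le2e^{-p_\pm u}
$$
gives the first estimate, and shows that the $Y_i$ are uniformly subexponential.

For the third estimate, expand $\Sigma$ at $m^\circ$. The linear term has a coefficient vector of norm at most $\sqrt N$. The quadratic term has zero diagonal and operator norm at most one. Apply Hoeffding's inequality and Theorem \ref{AHW}.

For the second, Bernstein's inequality gives $|G(Y-\E Y)|_\infty\le C\log N$ with the required probability, so it remains to bound $G\,\E Y$. If $\Psi$ is the digamma function, then
$$
\E Y_i=\tfrac12(\Psi(p_+)-\Psi(p_-))=:\psi_k(m_i^*).
$$
The function $\psi_k$ is odd, and it is $(2/\eta)$-Lipschitz because $0<\Psi'(p)\le2/p$ for $p\ge1$. Fix $\xi$, $i$ and a deterministic integer $k\in[N/4,3N]$. Then $\sum_jG_{ij}\psi_k(\hat m_j)$ is an odd, $C$-Lipschitz function of the Gaussian vector $g$. By Gaussian concentration, w.h.p.\ its absolute value is at most $\log N$ for all such $i$ and $k$. Replacing $\hat m$ by $m^*$ changes it by at most $C|m^*-\hat m|\le C\log^2N$.
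\end{pf}

\section{Existence of the Invariant Measure and Convergence to It}\label{conv}
The proofs use the variable $w=Gy$. It satisfies
\begin{equation}\label{w}
dw_i=-(\tanh y_i-m_i^*)\,dt+\rho(y)\,dM_i,\qquad M=G^{1/2}W .
\end{equation}
Apart from the noise, $w_i$ cannot decrease faster than $1-m_i^*$ or increase faster than $1+m_i^*$. These speed limits explain both the criterion $\delta>0$ and formula (\ref{tstar}).

\subsection{Minority Game with many information states}

\begin{prop}\label{criterion}
Fix a table with $J$ invertible. Equation (\ref{sde}) has an invariant measure if and only if $\delta>0$. In that case the invariant measure $\nu_{inv}$ is unique, convergence to it in total variation is exponentially fast, and
\begin{equation}\label{moment}
2\delta\int|y|_1\,d\nu_{inv}\le N(2+\sup\rho^2).
\end{equation}
If $\delta<0$, then $|y(t)|\to\infty$ almost surely.
\end{prop}
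\begin{pf}
Suppose $m_i^*\ge1$; the case $m_i^*\le-1$ is symmetric. For a stationary solution, $w_i(1)-w_i(0)$ is an integrable difference of two identically distributed variables. By truncation and dominated convergence its mean is zero. But the drift in (\ref{w}) is strictly positive, a contradiction. If $m_i^*>1$, then $\liminf w_i(t)/t\ge m_i^*-1>0$, since $\rho$ is bounded.

Suppose $\delta>0$. For real $u$,
\begin{equation}\label{one}
u(\tanh u-m_i^*)\ge\delta|u|-1 .
\end{equation}
Hence the generator $\mathcal L$ satisfies $\mathcal L\langle y,Gy\rangle\le-2\delta|y|_1+N(2+\rho^2)$. The function $(1+\langle y,Gy\rangle)^{1/2}$ has bounded gradient, and its drift is below a negative constant outside a compact set. The exponential of a small multiple of it therefore satisfies the drift hypothesis of Theorem \ref{AMT}. The noise is nondegenerate, because $\sigma^2(y)\ge\sum_iJ_{ii}\cosh^{-2}y_i>0$. That theorem gives existence, uniqueness, exponential convergence and an exponential moment. Integrating $\mathcal L\langle y,Gy\rangle$ against $\nu_{inv}$ gives (\ref{moment}).
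\end{pf}

\begin{teo}\label{threshold}
Let $N\le P\le N^3$ and $(\alpha-\alpha_N)/2\to\beta\in[-\infty,\infty]$. The probability that (\ref{sde}) has an invariant measure tends to $\exp(-e^{-\beta})$. With probability tending to $1-\exp(-e^{-\beta})$, the table is such that $|y(t)|\to\infty$ almost surely from every initial condition.
\end{teo}
\begin{pf}
Passing to subsequences, we may assume that $\liminf\alpha>1$ or that $\alpha\to1$. In the first case combine (\ref{gumbel}) with Proposition \ref{criterion}.

In the second, let $\xi_1^\perp$ be the component of $\xi_1$ orthogonal to the other columns. Since $\Theta+\xi m^*$ is orthogonal to every column, $m_1^*=-\langle\xi_1^\perp,\Theta\rangle/|\xi_1^\perp|^2$. Given the other columns, if they are linearly independent, $|\xi_1^\perp|^2$ has mean $(P-N+1)/2$. So $|\xi_1^\perp|=o(\sqrt N)$ w.h.p. Given $\xi$, the variable $\langle\xi_1^\perp,\Theta\rangle/|\xi_1^\perp|$ is a weighted sum of independent signs. The weights are bounded by one, and w.h.p.\ the variance is at least $N/3$. By the Berry--Esseen theorem,
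$$
\pr\{|m_1^*|\le1\mid\xi\}\le C(1+|\xi_1^\perp|)/\sqrt N=o(1).
$$
Thus $\delta<0$ w.h.p.
\end{pf}

Let $b(x)=h+J\tanh x$. The drift condition of \cite{Ve}, on which \cite{O} relies, requires $\langle b(x),x\rangle$ to exceed a positive constant for all large $x$. It needs far more information states than the invariant measure does.

\begin{prop}\label{radial}
Let $N\le P\le N^3$ and $P/N^2\to a\in[0,\infty]$. W.h.p.\ $\liminf_{|x|\to\infty}\langle b(x),x\rangle$ equals $+\infty$ if $a>2/\pi$, and $-\infty$ if $a<2/\pi$.
\end{prop}
\begin{pf}
Put $s_i=J_{ii}-|h_i|-\sum_{j\ne i}|J_{ij}|$. Then $\langle b(x),x\rangle\ge\sum_is_i|x_i|-N$. Conversely, choose a sign $s$ with $sh_1\le0$, and take $x_1=su^2$ and $x_j=-su\sgn J_{1j}$ for $j>1$. Then $\langle b(x),x\rangle/u^2\to s_1$ as $u\to\infty$. By Lemma \ref{matrix}, w.h.p.\ all the $s_i$ are positive if $a>2/\pi$, and $s_1<0$ if $a<2/\pi$.
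\end{pf}

\subsection{Comparison with a stationary game}\label{comparison}
Assume (\ref{H}) and fix $D\ge1$. Fix a table with $\delta>0$ for which Lemmas \ref{matrix}, \ref{regular} and \ref{product} hold, the last with $a=D+8$. Probabilities now refer to the dynamics. Every $o(1)$ is uniform over these tables and over the initial conditions considered. Let $\nu_x(t)$ be the law of $y(t)$ when $y(0)=x$, and put
$$
d_x(t)=\|\nu_x(t)-\nu_{inv}\|_{TV},\qquad \ell=\log^4N,\qquad \Lambda=N^{3\eta}.
$$
The distance $d_x(t)\in[0,1]$ is nonincreasing in $t$.

Let $y'$ solve
$$
dy'=-J(\tanh y'-m^\circ)\,dt+\rho_0J^{1/2}dW,\qquad y'(0)\sim\nu_0,
$$
with the same Wiener process as $y$. This diffusion is reversible with respect to $\nu_0$, so $y'$ is stationary. The pair $(y(0),y'(0))$ may have any joint law with this second marginal, provided it is independent of $W$. Define
$$
w'=Gy',\qquad z=w-w'1_{\cB},\qquad \Delta=y-y',\qquad \zeta=J(w'1_{\cS}),\qquad v=Jz=\Delta+\zeta ,
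$$
and let $Q=\langle z,Jz\rangle$ and $Z=\sqrt{1+Q}$. The quantities $Q$, $|z|^2$ and $|v|^2$ are comparable up to constants. By (\ref{w}), $dz_i=-f_i\,dt+r_i\,dM_i$, where
$$
\begin{array}{lll}
f_i=\tanh y_i-\tanh y_i', & r_i=r:=\rho(y)-\rho_0, & i\in\cB,\\[2pt]
f_i=\tanh y_i-m_i^*, & r_i=\rho(y), & i\in\cS .
\end{array}
$$

Let $\tau$ be the first time $t$ at which one of the following bounds fails:
\begin{gather}
|y'(t)|_\infty\le K_0+1,\qquad |w'(t)|_\infty\le\ell,\qquad |\Sigma(\tanh y'(t))-k|\le\ell\sqrt N,\label{good}\\
|X(t)-X(s)|\le\ell(1+\sqrt{t-s})\quad\text{for all }s\le t.\label{modulus}
\end{gather}
Here $X$ ranges over the martingale parts of $Z$, of the $w_i$ and of the $z_i$. Then
\begin{equation}\label{horizon}
\pr\{\tau\le N^{D+3}\}=o(1).
\end{equation}
Indeed, for (\ref{good}) apply Lemma \ref{product} on a time grid of mesh $N^{-4}$. Between grid points $y'$ moves by less than $1/N$ in Euclidean norm, except with superpolynomially small probability. For (\ref{modulus}), each $X$ has $d\langle X\rangle\le C\,dt$, so the exponential martingale inequality and a union bound over pairs of integer times suffice.

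Before $\tau$ we have $|\zeta|^2\le\Lambda$. Since $y'$ is bounded,
\begin{equation}\label{force}
c\min(|\Delta_i|,1)\le f_i\sgn\Delta_i\le\min(|\Delta_i|,2),\qquad i\in\cB .
\end{equation}
By Lemma \ref{regular} iii) and (\ref{good}), the noise almost cancels in the bulk:
\begin{equation}\label{noise}
Nr^2\le\frac{C}{\alpha N}(\Sigma(\tanh y)-k)^2\le\frac C\alpha\big(|\tanh y-\tanh y'|^2+\ell^2\big)\le\frac C\alpha|f_{\cB}|^2+\Lambda .
\end{equation}
Finally, put $\omega(u)=\min(u^2,|u|)$ and $\Omega=\sum_i\omega(v_i)$. Then
\begin{equation}\label{omega}
\omega(|v|)\le\Omega,\qquad |v|_1\le\Omega+\sqrt{N\Omega}.
\end{equation}

\begin{prop}\label{energy}
Before $\tau$ the drift of $Q$ is at most $-c\delta\Omega+C\Lambda$. For all $s\le t<\tau$,
\begin{equation}\label{return}
Z(t)\le\max\{Z(s)-c\delta(t-s),0\}+N^{4\eta}.
\end{equation}
\end{prop}
\begin{pf}
By It\^o's formula the drift of $Q$ is at most $-2\langle v,f\rangle+C\sum_ir_i^2$. For $i\in\cB$ we have $f_i^2\le\Delta_if_i$ and $\omega(v_i)\le4\omega(\Delta_i)+4\zeta_i^2$. So (\ref{force}) gives
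$$
v_if_i\ge\Delta_if_i-\tfrac14f_i^2-\zeta_i^2\ge c\,\omega(v_i)+\tfrac14f_i^2-C\zeta_i^2 .
$$
For $i\in\cS$, (\ref{one}) and $v_i-y_i=\zeta_i-y_i'$ give
$$
v_if_i\ge\delta|v_i|-1-3|\zeta_i-y_i'|\ge\delta\omega(v_i)-C-\zeta_i^2 .
$$
By (\ref{noise}), $\sum_ir_i^2\le C\alpha^{-1}|f_{\cB}|^2+C\Lambda$. As $\alpha\to\infty$, the terms $f_i^2/4$ absorb the first part. This proves the first claim.

By concavity of the square root and (\ref{omega}), the drift of $Z$ is at most $-c\delta$ whenever $Z>C\Lambda/\delta$. Let $s'$ be the last time in $[s,t]$ with $Z\le C\Lambda/\delta$, or $s'=s$ if there is none. By (\ref{modulus}),
$$
Z(t)\le Z(s')-c\delta(t-s')+\ell(1+\sqrt{t-s'})\le Z(s')-\tfrac c2\delta(t-s')+C\ell^2/\delta .
$$
Since $\delta\ge\log^{-2}N$, this gives (\ref{return}).
\end{pf}

The next estimate turns Euclidean closeness into closeness in total variation.

\begin{prop}\label{smooth}
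For all $x,\tilde x\in\R^N$ and $t>0$,
$$
\|\nu_x(t)-\nu_{\tilde x}(t)\|_{TV}\le C|x-\tilde x|\sqrt{\alpha/t}.
$$
\end{prop}
\begin{pf}
Let $V$ be the derivative of the solution with respect to $x$ in a unit direction, and let $\Xi=\diag(\cosh^{-2}y_i)$. Then $dV=-J\Xi V\,dt+\langle\nabla\rho,V\rangle J^{1/2}dW$. By Lemma \ref{regular} iii), the drift of $\langle V,GV\rangle$ is
$$
-2\langle V,\Xi V\rangle+N\langle\nabla\rho,V\rangle^2\le-2\langle V,\Xi V\rangle+\frac\Gamma\alpha|\Xi V|^2\le0 .
$$
So $\E\langle V,GV\rangle\le3$ at all times. Since $\rho^2\ge c/\alpha$, Theorem \ref{ABEL} and the Cauchy--Schwarz inequality give $|\nabla_x\E F(y(t))|\le C\sqrt{\alpha/t}\,\sup|F|$. Integrate along the segment from $x$ to $\tilde x$.
\end{pf}

\begin{cor}\label{finish}
\begin{itemize}
\item[i)] $\nu_{inv}\{|Gy|_\infty\le N^{5\eta}\}=1-o(1)$.
\item[ii)] If $y(0)=x$, $t\le N^{D+3}$ and $\pr\{Z(t)\le N^{4\eta}\}=1-o(1)$, then $d_x(t+N^{9\eta})=o(1)$.
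\end{itemize}
\end{cor}
\begin{pf}
Apply the construction to a solution $\tilde y$ started from $\nu_{inv}$, and mark its associated processes with a tilde. By (\ref{moment}), $|\tilde y(0)|\le N^2$ with probability $1-o(1)$. By (\ref{horizon}) and (\ref{return}), $\tilde Z(N^3)\le N^{4\eta}$ with probability $1-o(1)$. This proves i), because $|\tilde w|_\infty\le|\tilde z|+\ell$.

Now restart the pair $(\tilde y,y')$ from its law at time $N^3$, start $y$ from $x$, and drive all three by the same $W$. By (\ref{return}) and the hypothesis, with probability $1-o(1)$,
$$
|y(t)-\tilde y(t)|=|J(z(t)-\tilde z(t))|\le CN^{4\eta}.
$$
Apply Proposition \ref{smooth} over a further time $N^{9\eta}$.
\end{pf}

Estimate (\ref{return}) involves the Euclidean norm of $z(0)$, which can be of size $N^{1/2-o(1)}$ even for $x=0$. The next proposition replaces it by the maximum norm, by means of a time dependent Lyapunov function.

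\begin{prop}\label{sup}
Uniformly for $|x|\le N^D$, we have $d_x\big(N^{10\eta}(1+|Gx|_\infty)\big)=o(1)$.
\end{prop}
\begin{pf}
Put $A=|Gx|_\infty+N^\eta$ and $u=u(t)=A+t$. Since $|f_i|\le2$, the bounds (\ref{good}) and (\ref{modulus}) give $|z(t)|_\infty\le3u$ before $\tau$. For a constant $\lambda$ to be chosen, define
$$
p(a,u)=(a+a^2)e^{\lambda a/u},\qquad \Phi=\sum_{i\in\cB}\int_0^{|z_i|}p(a,u)\,da,\qquad \cD=\sum_{i\in\cB}p(|z_i|,u)\min(|z_i|,1).
$$
The function $\Phi$ is $C^2$ in $z$ and nonincreasing in $u$. The integral of $p(\cdot,u)$ over $[0,a]$ is at most $p(a,u)\min(a,u/\lambda)$, and $u\ge\lambda$ for large $N$. Hence, before $\tau$,
\begin{equation}\label{diss}
\lambda\Phi/u\le\cD,\qquad |z|^2\le\cD+9|\cS|u^2\le\cD+\Lambda u^2 .
\end{equation}

Write $\Delta=\frac12z+\chi$, where $\chi=(J-\frac12\I)z-\zeta$. We claim that for $i\in\cB$,
\begin{equation}\label{cases}
-p(|z_i|,u)f_i\sgn z_i\le-c_1p(|z_i|,u)\min(|z_i|,1)+C_\lambda\chi_i^2,
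\end{equation}
with $c_1>0$ independent of $\lambda$. If $|\chi_i|\le|z_i|/4$, then $\Delta_i$ has the sign of $z_i$ and $|\Delta_i|\ge|z_i|/4$, so (\ref{force}) applies. Otherwise $p(|z_i|,u)\le16e^{3\lambda}(|\chi_i|+\chi_i^2)$, while $|f_i|$ and $\min(|z_i|,1)$ are both at most $4\min(|\chi_i|,1)$. This proves (\ref{cases}). By Lemma \ref{matrix} and (\ref{diss}),
$$
|\chi|^2\le C\alpha^{-1}|z|^2+2\Lambda\le C(\cD/\alpha+\Lambda u^2).
$$

For $a\le3u$ we have $\partial_ap\le C_\lambda(1+a)$. By (\ref{noise}), the second order term in It\^o's formula for $\Phi$ is therefore at most
$$
C_\lambda\big(\alpha^{-1}|f_{\cB}|^2+\Lambda\big)\big(1+|z|_1/N\big)\le C_\lambda(\cD/\alpha+\Lambda u^2).
$$
Here we used $|f_{\cB}|^2|z|_1/N\le2|f_{\cB}||z|$, $|f_{\cB}|\le|z|+\sqrt\Lambda$ and $|z|_1/N\le3u$. Since $\alpha\to\infty$, for large $N$ the drift of $\Phi$ is at most $-\frac12c_1\cD+C_\lambda\Lambda u^2$.

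Take $q=1/\eta$ and $\lambda=4q/c_1$. By (\ref{diss}), the drift of $u^q\Phi$ is at most
$$
u^q\big(-\tfrac14c_1|z|^2+C\Lambda u^2\big).
$$
Let $U=AN^\eta$. On $\{\tau>0\}$ we have $A^q\Phi(0)\le CNA^{q+3}\le CU^{q+3}$. Optional stopping gives
$$
\E\int_0^{(U-A)\wedge\tau}u^q|z|^2\,dt\le C\Lambda U^{q+3}.
$$
On the other hand $\int_0^{U-A}u^q\,dt\ge cU^{q+1}$. By Markov's inequality and (\ref{horizon}), with probability $1-o(1)$ there is a time $s\le U$ with $|z(s)|\le N^{2\eta}U=N^{3\eta}A$. Then (\ref{return}) yields $Z(N^{4\eta}A)\le N^{4\eta}$, and Corollary \ref{finish} ii) concludes the proof.
\end{pf}

\subsection{Waiting time and initial asymmetry}
For $\epsilon\in(0,1)$ define the waiting time $T_\epsilon(x)=\inf\{t:d_x(t)\le\epsilon\}$.

\begin{teo}\label{waiting}
Assume (\ref{H}), and fix $\epsilon\in(0,1)$, $\gamma>0$ and $D\ge1$. W.h.p.\ on $\{\delta>0\}$, the following hold for all $x$ with $|x|\le N^D$:
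\begin{itemize}
\item[i)] $\frac12t_*(x)-N^\gamma\le T_\epsilon(x)\le N^\gamma(1+t_*(x))$;
\item[ii)] $|T_\epsilon(x)-t_*(x)|\le N^{\gamma-1/6}\,(|x|+\sqrt N)$.
\end{itemize}
\end{teo}
\begin{pf}
Take $\eta<\min(\gamma,1)/20$ and use the setting of Section \ref{comparison}. Write $t_*=t_*(x)$ and $\kappa=N^{-1/6}(|x|+\sqrt N)\ge N^{1/3}$. We have
\begin{equation}\label{size}
\tfrac12|Gx|_\infty\le t_*\le3|x|\log^2N,\qquad \ell(1+\sqrt{t_*})\le\kappa ,
\end{equation}
the last because $\sqrt{|x|}\le N^{-1/12}\kappa$. The upper bound in i) follows from Proposition \ref{sup}.

\emph{Lower bounds.} We may assume $x\neq0$. Let $i$ attain the maximum in (\ref{tstar}), say with $(Gx)_i>0$. By (\ref{w}) and (\ref{modulus}), with probability $1-o(1)$,
$$
w_i(t)\ge(1-m_i^*)(t_*-t)-\ell(1+\sqrt{t_*})\qquad\text{for }t\le t_* .
$$
Take $t=t_*-N^{6\eta}(1+\sqrt{t_*})$, if this is nonnegative. The right side then exceeds $N^{5\eta}$, so $d_x(t)=1-o(1)$ by Corollary \ref{finish} i). In any case
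$$
T_\epsilon(x)\ge t_*-N^{6\eta}(1+\sqrt{t_*}),
$$
which implies the lower bounds in i) and ii).

\emph{Upper bound in ii).} We show that a large coordinate of $w$ returns at its speed limit at almost all times. On $\{\tau>0\}$, both $Q(0)$ and $\Lambda t_*$ are at most $C(|x|+\sqrt N)^2=CN^{1/3}\kappa^2$. Proposition \ref{energy} and optional stopping give
$$
\E\int_0^{t_*\wedge\tau}\Omega\,dt\le CN^{1/3}\kappa^2/\delta .
$$
Call a time \emph{bad} if $\Omega>N^{1/3}\kappa$. With probability $1-o(1)$ we have $\tau>t_*$, and the bad times in $[0,t_*]$ have total length at most $N^\eta\kappa$. We work on this event.

At a time that is not bad, (\ref{omega}) gives $|v|_1\le2\sqrt N\kappa$. Since $z=Gv$, Lemma \ref{regular} ii) gives $|z_i-G_{ii}v_i|\le C\kappa$. Also $|w_i-z_i|\le\ell$ and $|y_i-v_i|\le K_0+1+\sqrt\Lambda$. Therefore
\begin{equation}\label{diagonal}
|w_i-G_{ii}y_i|\le C_2\kappa\qquad\text{for all }i .
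\end{equation}
If in addition $w_i>(C_2+3)\kappa$, then $y_i\ge\kappa$, and the drift of $w_i$ is at most $-(1-m_i^*)+2e^{-2\kappa}$. At bad times the drift is at most $-(1-m_i^*)+2$.

Let $s$ be the last time in $[0,t_*]$ with $w_i\le(C_2+3)\kappa$, or $s=0$ if there is none. Then
$$
w_i(t_*)\le w_i(s)-(1-m_i^*)(t_*-s)+2N^\eta\kappa+2t_*e^{-2\kappa}+\ell(1+\sqrt{t_*}).
$$
The first two terms add up to at most $(C_2+3)\kappa$: this is clear if such a time exists, and otherwise their sum is nonpositive by (\ref{tstar}). The same argument applies to $-w_i$. By (\ref{size}),
$$
|Gy(t_*)|_\infty\le CN^\eta\kappa ,
$$
and in particular $|y(t_*)|\le N^{D+1}$. The Markov property and Proposition \ref{sup}, with $D+1$ in place of $D$, give $d_x(t_*+CN^{11\eta}\kappa)=o(1)$.
\end{pf}

We now consider particular initial conditions. Under (\ref{H}), $\pr\{\delta>0\}$ is bounded away from zero, so we may condition on this event.

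\begin{cor}\label{examples}
Assume (\ref{H}), and fix $\epsilon\in(0,1)$, $R>0$ and $D\ge1$. Conditionally on $\delta>0$:
\begin{itemize}
\item[i)] if $x\in[-R,R]^N$ is independent of the table, then for every $\gamma>0$, $T_\epsilon(x)\le N^\gamma$ w.h.p.;
\item[ii)] if $x=(x_1,0,\dots,0)$ with $\sqrt N\le|x_1|\le N^D$, then $T_\epsilon(x)/|x_1|\to2$ in probability;
\item[iii)] with $o(1)$ tending to zero in probability,
$$
\sup_{x\in[-R,R]^N}T_\epsilon(x)=(1+o(1))\,\frac R\delta\sqrt{\frac{8N}{\pi\alpha}}\,.
$$
If $\alpha/\log N\to a>2$, then $\delta$ can be replaced here by $1-\sqrt{2/a}$.
\end{itemize}
\end{cor}
\begin{pf}
i) Multiplying the columns of $\xi$ by independent signs $s_j$ preserves its law and replaces $G_{ij}$ by $s_is_jG_{ij}$. Hoeffding's inequality for these signs gives $|Gx|_\infty\le CR\sqrt{\log N}$ w.h.p. So $t_*(x)\le\log^3N$, and Theorem \ref{waiting} i) applies.

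ii) W.h.p.\ $G_{11}=2+o(1)$, $m_1^*=o(1)$ and $|G_{i1}|/\delta=o(1)$ uniformly in $i>1$. Hence $t_*(x)=(2+o(1))|x_1|$, and Theorem \ref{waiting} ii) applies.

iii) The maximum of $t_*$ on the cube is $R\max_i\sum_j|G_{ij}|/(1-|m_i^*|)$. Lemma \ref{regular} iv) evaluates it. The error in Theorem \ref{waiting} ii) is $O(N^{1/3+\gamma})$, which is negligible for $\gamma<1/6$. The last claim follows from (\ref{gumbel}).
\end{pf}

The leading term in iii) does not depend on $\epsilon$, so the worst case distance has a cutoff. In the critical window the cutoff time stays random and has a heavy tail.

\begin{cor}\label{poly}
Let $\alpha-\alpha_N\to2\beta\in\R$. For all fixed $R,u>0$,
$$
\E\Big[\sup_{x\in[-R,R]^N}d_x\Big(uR\sqrt{8P/\pi}\Big)\ \Big|\ \delta>0\Big]\longrightarrow1-\exp\big(-e^{-\beta}(e^{1/u}-1)\big),
$$
where the expectation is over the table. As $u\to\infty$, the limit is asymptotic to $e^{-\beta}/u$.
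\end{cor}
\begin{pf}
For real $\theta$ we have $(\alpha-1)(1-\theta/\alpha)^2=\alpha-1-2\theta+o(1)$. So (\ref{gumbel}) gives $\pr\{\alpha\delta>\theta\}\to\exp(-e^{\theta-\beta})$. The cutoff time in Corollary \ref{examples} iii) equals $R\sqrt{8P/\pi}/(\alpha\delta)$. Apply that result with $\epsilon$ and with $1-\epsilon$. Since the limit law of $\alpha\delta$ is continuous, the supremum is w.h.p.\ within $\epsilon$ of the indicator of $\{\alpha\delta<1/u\}$. Take conditional expectations and let $\epsilon\to0$.
\end{pf}

\section{Conclusions}\label{concl}
For $N\le P\le N^3$, the continuum time MG acquires an invariant measure at $P\sim2N\log N$. Veretennikov's drift condition for the scores starts to hold only at $P\sim2N^2/\pi$. Multiplying the scores by a constant cannot close this gap, because it does not change the sign of the radial drift.

In the range (\ref{H}) the waiting time is governed by $J^{-1}y(0)$, and initial conditions of the same size can behave very differently. Bounded scores that ignore the table are forgotten within time $N^{o(1)}$. Scores $\pm R$ whose signs follow the $i$-th row of $J^{-1}$ make $|w_i(0)|$ of order $\sqrt{N/\alpha}$. By (\ref{diagonal}), the score of agent $i$ then grows to the same order, and the game cannot be stationary until this one agent has returned. The worst choice is the agent with the largest $|m_i^*|$.

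We do not treat $P<N$, where the noise is degenerate. Nor do we determine the exact order of the waiting time from $y(0)=0$, for which we prove only the upper bound $N^{o(1)}$.

\section{Appendix}
Besides the inequalities of Hoeffding, Bernstein and Berry--Esseen and Gaussian concentration (see \cite{V}), we use the following results.

\begin{teo}[\cite{RV}; \cite{V}, Theorem 4.6.1]\label{Amatrix}
Let $B$ be a $P\times N$ matrix, $P\ge N$, whose entries are independent copies of a fixed centered subgaussian variable of variance one. With probability at least $1-Ce^{-cN}$, $B$ has rank $N$ and $\|P^{-1}B^{\mathsf T}B-\I\|\le C\sqrt{N/P}$.
\end{teo}

\begin{teo}[Hanson--Wright; \cite{V}, Theorem 6.2.1]\label{AHW}
If $X$ has independent centered coordinates bounded by $2$, then for every square matrix $B$ and $u>0$,
$$
\pr\{|\langle X,BX\rangle-\E\langle X,BX\rangle|>u\}\le2\exp\Big(-c\min\Big(\frac{u^2}{\|B\|_{HS}^2},\frac u{\|B\|}\Big)\Big).
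$$
\end{teo}

\begin{teo}[Tusn\'ady; see \cite{BM}]\label{Atus}
Let $g$ be a standard Gaussian, and let $S_n$ be the nondecreasing function of $g$ that has the law of a sum of $n$ independent signs. Then $|S_n-\sqrt n\,g|\le2+g^2/4$. By symmetry, $S_n$ is almost everywhere an odd function of $g$.
\end{teo}

\begin{teo}[elliptic case of \cite{MT}, Theorem 6.1]\label{AMT}
Consider a diffusion on $\R^N$ with bounded smooth coefficients, an everywhere invertible diffusion matrix and generator $\mathcal L$. Suppose that a smooth $F\ge1$ tends to infinity at infinity and satisfies $\mathcal LF\le-aF+a'$ for some $a,a'>0$. Then there is a unique invariant measure, it integrates $F$, and the law of the process converges to it exponentially fast in total variation from every initial point.
\end{teo}

\begin{teo}[Bismut--Elworthy--Li, \cite{EL}]\label{ABEL}
Let $dX=b(X)dt+\sigma(X)dW$ have smooth coefficients with bounded derivatives, and let $\sigma^{-1}$ be bounded. Let $V$ be the derivative of $X$ with respect to the initial point $x$ in the direction $V(0)$. For every $F\in C^1_b$,
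$$
\langle\nabla_x\E F(X(t)),V(0)\rangle=\frac1t\,\E\Big[F(X(t))\int_0^t\langle\sigma^{-1}(X(s))V(s),dW(s)\rangle\Big].
$$
\end{teo}

\end{document}
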